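# On a short proof of the limit theorem for deconvolution with a misspecified error density

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In density deconvolution one observes

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where the $X_j$ have density $f$, the errors $\varepsilon_j$ have density $g$, and all these variables are independent. The task is to recover $f$, which is known to lie in a class $\mathcal F$. For known $g$, estimators and their rates of convergence go back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Neumann (1997) and Johannes (2009) replace the knowledge of $g$ by a second sample drawn from it.

Meister (2004) asked what happens when the estimator is built from a wrong error density. Under conditions on the smoothing, which are recalled in section 2, he found the limit of the supremum over $\mathcal F$ of the mean integrated squared error (MISE). This limit is an explicit bias term, and it can be infinite. Comte, Rozenholc and Taupin (2007) examine misspecification by simulation, and Delaigle (2008) studies it when the error variance tends to zero. Delaigle and Van Keilegom (2021) give a survey.

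This paper proves Meister's theorem, at full strength, by using the triangle inequality twice. The point is that the lower bound needs no uniformity over $\mathcal F$: one can fix a density, pass to all limits, and take the supremum last. This removes the lemma on truncated suprema used in the original proof, and it treats finite and infinite limits together. Our comparison is with the proof in the preprint of Meister (2004). We know of no other proof, but have not been able to consult the journal version or the monograph Meister (2009).

Section 2 states the theorem and explains which ingredients are Meister's. Section 3 concerns his criterion for its conditions, which also has a proof of a few lines. All proofs are in section 4.

## 2 Asymptotic behaviour

Let $\mathcal F\subset L_2(\mathbb R)$ be a non-empty class of densities, and write $\psi_f(t)=\int e^{itx}f(x)\,dx$. For a measurable function $u:\mathbb R\to\mathbb C$ put

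$$\|u\|=\Big(\frac1{2\pi}\int|u(t)|^2\,dt\Big)^{1/2}\in[0,\infty].$$

The triangle inequality for $\|\cdot\|$ remains valid when infinite values occur.

The statistician chooses a measurable function $\xi:\mathbb R\to\mathbb C\setminus\{0\}$ as a substitute for $\psi_g$, and smoothing functions $L_n$ with $L_n/\xi\in L_2(\mathbb R)$. The estimator is the inverse Fourier transform, in the $L_2$ sense,

$$\hat f_n(x)=\frac1{2\pi}\int e^{-itx}\,\frac{L_n(t)}{\xi(t)}\,\hat\psi_n(t)\,dt,\qquad \hat\psi_n(t)=\frac1n\sum_{j=1}^n e^{itY_j}.\tag{2.1}$$

Set $q=\psi_g/\xi$, where $g$ is the true error density. We compare the maximal risk

$$M_n=\sup_{f\in\mathcal F}E_{f,g}\|\hat f_n-f\|^2_{L_2(\mathbb R)}\tag{2.2}$$

with the quantity

$$D=\sup_{f\in\mathcal F}\|(q-1)\psi_f\|^2=\frac1{2\pi}\sup_{f\in\mathcal F}\int|\psi_f(t)|^2\Big|\frac{\psi_g(t)}{\xi(t)}-1\Big|^2dt.\tag{2.3}$$

Both may be infinite. The following conditions, for $n\to\infty$, are those of Meister (2004) and carry the same numbers there:

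$$\sup_{f\in\mathcal F}\|(L_n-1)\psi_f\|\longrightarrow0,\tag{2.4}$$

$$\sup_{f\in\mathcal F}\|(L_n-1)\,q\,\psi_f\,1_{[-R,R]}\|\longrightarrow0\quad\text{for every }R>0,\tag{2.5}$$

$$\frac1n\|L_n/\xi\|^2\longrightarrow0.\tag{2.6}$$

**Theorem 1** (Meister (2004)) *Let $\hat f_n$ be given by (2.1), where $\xi$ has no zeros and $L_n/\xi\in L_2(\mathbb R)$ for all $n$. Assume (2.5).*

*(a) We have $\liminf_{n\to\infty}M_n\ge D$. Equivalently, no accumulation point of $(M_n)$ lies below $D$.*

*(b) If also (2.4) and (2.6) hold and $|L_n(t)|\le1$ for all $n$ and $t$, then $M_n\to D$ in $[0,\infty]$.*

The original statement assumes in addition that $\inf_{|t|\le T}|\xi(t)|>0$ for every $T>0$. Our proof does not use this.

We keep three identities from the original proof and derive them again below. One is the bias–variance formula (4.1), which is classical (see Watson and Leadbetter (1963) for data without errors). The other two are the splittings

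$$L_nq-1=(q-1)+(L_n-1)q=L_n(q-1)+(L_n-1).$$

The difference lies in how they are used. For (a), Meister carries the supremum over $\mathcal F$ through an expansion of the squared bias and arrives at the square of a difference of two truncated suprema. He then removes the truncation by his lemma 3, which has separate proofs for $D<\infty$ and $D=\infty$. Part (b) takes a second expansion and a second distinction of cases.

With $f$ fixed, monotone convergence removes the truncation, so no such lemma is needed. Working with norms makes both expansions unnecessary. Finally, our two bias estimates contain no difference of norms, so infinite values need no separate treatment.

## 3 Consequences

The conditions of theorem 1 hold as soon as the estimator is uniformly consistent under the error density for which it was designed. This is lemma 2 of Meister (2004), and it gives the theorem its practical meaning. It is not used in the proof of theorem 1.

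**Corollary 1** *Let $\xi=\psi_{\tilde g}$ for a density $\tilde g$ whose Fourier transform has no zeros, and let $L_n/\xi\in L_2(\mathbb R)$ for all $n$. Suppose that*

$$\sup_{f\in\mathcal F}E_{f,\tilde g}\|\hat f_n-f\|^2_{L_2(\mathbb R)}\longrightarrow0.$$

*Then (2.4), (2.5) and (2.6) hold for every error density $g$. Hence $\liminf_n M_n\ge D$, and $M_n\to D$ if $|L_n|\le1$ for all $n$.*

The original argument for (2.6) treats low and high frequencies separately and bounds $1-|\psi_f\psi_{\tilde g}|^2$ away from zero on the high ones. We read (2.6) directly from the exact value of the integrated variance.

## 4 Proofs

**Proof of theorem 1:**
Fix $f\in\mathcal F$ and put

$$b=(q-1)\psi_f,\qquad b_n=(L_nq-1)\psi_f.$$

The variable $\hat\psi_n(t)$ is an average of $n$ independent, identically distributed variables of modulus one. It has mean $\psi_f(t)\psi_g(t)$ and variance $(1-|\psi_f(t)\psi_g(t)|^2)/n$. So the Fourier transform $L_n\hat\psi_n/\xi-\psi_f$ of $\hat f_n-f$ has, at each point, mean $b_n$ and variance $(|L_n/\xi|^2-|L_nq\psi_f|^2)/n$. The theorems of Plancherel and Tonelli give

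$$E_{f,g}\|\hat f_n-f\|^2_{L_2(\mathbb R)}=\|b_n\|^2+\frac1n\Big(\|L_n/\xi\|^2-\|L_nq\psi_f\|^2\Big).\tag{4.1}$$

The second summand is finite because $L_n/\xi\in L_2(\mathbb R)$, and non-negative because it is an integrated variance. In particular $\|b_n\|\le\sqrt{M_n}$.

(a) Since $b=b_n-(L_n-1)q\psi_f$, we have for every $R>0$

$$\|b\,1_{[-R,R]}\|\le\sqrt{M_n}+\|(L_n-1)\,q\,\psi_f\,1_{[-R,R]}\|.$$

By (2.5), it follows that $\|b\,1_{[-R,R]}\|^2\le\liminf_nM_n$. Letting $R\to\infty$ gives $\|b\|^2\le\liminf_nM_n$ by monotone convergence. This holds for each $f\in\mathcal F$, so $D\le\liminf_nM_n$.

(b) Since $b_n=L_nb+(L_n-1)\psi_f$ and $|L_n|\le1$, we have $\|b_n\|\le\sqrt D+\|(L_n-1)\psi_f\|$. Inserting this in (4.1) and taking the supremum over $f$ yields

$$M_n\le\Big(\sqrt D+\sup_{f\in\mathcal F}\|(L_n-1)\psi_f\|\Big)^2+\frac1n\|L_n/\xi\|^2.$$

By (2.4) and (2.6), $\limsup_nM_n\le D$. Together with (a), this proves $M_n\to D$. ■

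**Proof of corollary 1:**
Under the error density $\tilde g$, formula (4.1) reads

$$E_{f,\tilde g}\|\hat f_n-f\|^2_{L_2(\mathbb R)}=\|(L_n-1)\psi_f\|^2+\frac1n\Big(\|L_n/\xi\|^2-\|L_n\psi_f\|^2\Big).$$

Both summands are non-negative, so both tend to zero uniformly in $f$. For the first summand this is (2.4). For any one $f\in\mathcal F$ it follows that $\|L_n\psi_f\|\to\|\psi_f\|<\infty$, so the convergence of the second summand gives (2.6).

Finally, $\xi$ is continuous and has no zeros. Hence, for every $g$, the function $|q|\le1/|\xi|$ is bounded on $[-R,R]$, and (2.4) implies (2.5). Theorem 1 now applies. ■
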